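\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\be{\beta}\def\si{\sigma}\def\ga{\gamma}\def\om{\omega}
\def\ep{\varepsilon}\def\ka{\kappa}\def\la{\lambda}
\def\K{\mathcal{K}}\def\Lc{\mathcal{L}}\def\D{\mathcal{D}}
\def\G{\mathcal{G}}\def\Oc{\mathcal{O}}\def\R{\mathbb{R}}

\title{\bf Posterior Robustness in High-Dimensional Regression:\\ Dimension-Free Bounds and the Required Size of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamura, Irie and Sugasawa proved that linear regression with their extremely heavy-tailed errors discards diverging outliers if the non-outliers outnumber the outliers by at least $p$, the number of predictors. They left the case $p>n$ open. We remove the restriction on $p$ and then allow the sample size and the dimension to grow. For almost every design, a majority of non-outliers suffices under any proper prior with a negative moment of the scale. Under the horseshoe prior, the outliers may exceed the non-outliers by one, and by no more. For random designs we prove a finite-sample bound on the total variation distance between the posteriors with and without the outliers. It allows any fraction of adversarial responses below one half, and needs neither sparsity nor a correct model. For sparse regression with $p\ge n$ under the horseshoe prior, we find the exact asymptotic value of this distance. Among outliers of at least polynomial size, $m$ outliers of size $\om$ are discarded if and only if $m/(\sqrt n\log\om)\to0$.
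\end{abstract}

\section{Introduction}

A Bayesian model is called posterior robust if its posterior approaches the posterior computed without the outliers as these move to infinity (O'Hagan, 1979). When the scale is unknown, this is achieved by log-regularly varying error densities (Desgagn\'e, 2015). Such errors are easily combined with shrinkage priors, which are mostly used when there are many predictors. The theory for this combination, however, requires that there be few.

Suppose that there are $k$ non-outliers, $m$ outliers and $p$ predictors. Gagnon et al.\ (2020) proved robustness for $k\ge m+2p-1$, for possibly improper prior densities that are bounded in the coefficients. Hamura, Irie and Sugasawa (2022), hereafter HIS, introduced the extremely heavy-tailed (EH) error distribution. They proved robustness for $k\ge m+p$ under conditionally independent, possibly unbounded priors, and posed the case of more predictors than observations as an open problem. Hamura (2023) treated other priors under the same count. Gagnon (2025) obtained $k\ge m$ for normal and sub-exponential priors, a class that excludes the horseshoe. Hamura et al.\ (2024) need no count, but in a different model, whose heavy component is free of the parameters. In all these results the sample size $n$ and the dimension are fixed. Han et al.\ (2026) let $n$ and the outliers grow together in quantile regression, and proved contraction of a corrected posterior for fixed $p$.

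We study the model of HIS in arbitrary dimension. Theorem~\ref{thm:fixed} removes $p$ from their count and drops their conditions on the prior of the coefficients. A limit with $n$ and $p$ fixed says little about a large problem, because the outliers might have to be enormous before it applies. Our main results address this point. Theorem~\ref{thm:finite} bounds the distance between the two posteriors in finite samples, with a constant that does not depend on $n$ or $p$. Theorem~\ref{thm:exact} evaluates the distance asymptotically in sparse regression, and so determines how large the outliers must be.

The term $p$ in the earlier counts arises because a very large coefficient vector can still fit $p-1$ non-outliers. Instead of bounding the likelihood at the worst coefficient vector, we average it over the design. Every non-outlier then penalizes a large coefficient vector, whatever the dimension and the prior.

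Section~\ref{sec:main} describes the model and states the results, and Section~\ref{sec:disc} discusses their limitations. All proofs are in the Supplementary Materials that follow.

\section{Robustness in high dimensions}\label{sec:main}

\subsection{Error distribution and priors}

The model is $y_i=x_i^t\be+\si\ep_i$, $i=1,\dots,n$, with $\be\in\R^p$ and $\si>0$. The errors are independent with the EH density
\[
f(z)=(1-s)\phi(z;0,1)+s\int_0^\infty\phi(z;0,u)H(u)\,du,\qquad H(u)=\frac{\ga}{(1+u)\ell(u)^{\ka}} .
\]
Here $\phi(\cdot;0,u)$ is the $N(0,u)$ density, $\ell(z)=1+\log(1+|z|)$ and $\ka=1+\ga$. The constants $s\in(0,1)$ and $\ga>0$ are fixed. The prior $\Pi$ of $(\be,\si)$ is a probability measure that does not depend on the data. It need not have a density. We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and maximum norms.

Our main example is the class of global-local priors,
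\begin{equation}\label{gl}
\be_j=\si\tau\xi_j,\qquad \xi_j\sim\pi_\be\quad(j=1,\dots,p),\qquad \si^2\sim{\rm IG}(a_\si,b_\si),
\end{equation}
where $\si$, $\tau>0$ and the $\xi_j$ are independent. By the \emph{horseshoe prior} we mean (\ref{gl}) with $\tau$ standard half-Cauchy and $\pi_\be$ the horseshoe density of Carvalho et al.\ (2010). HIS use this prior in their data analysis. Their theorem assumes independence given $\si$, which requires $\tau$ to be fixed.

\subsection{Outliers and posterior robustness}

Let $\K$ and $\Lc\neq\emptyset$ partition $\{1,\dots,n\}$ into non-outliers and outliers, with $k=|\K|$ and $m=|\Lc|$. Let $\D$ be the full data and $\D^*$ the data indexed by $\K$. Put
\[
\om=\min_{i\in\Lc}|y_i|,\qquad t=\sum_{i\in\Lc}\frac1{\log|y_i|},\qquad \Delta=\sup_B\big|\Pi(B\mid\D)-\Pi(B\mid\D^*)\big| .
\]
We call the posterior \emph{robust} if $\Delta\to0$ as $\om\to\infty$, with the covariates and $\D^*$ fixed. The outliers may diverge at unrelated speeds, so the paths $y_i=a_i+b_i\om$ of HIS are a special case.

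\subsection{Robustness with any number of predictors}

Theorem 1 of HIS concerns priors under which the $\be_j/\si$ are independent with density $\pi_\be$ given $\si$. Its assumptions are
\begin{itemize}
\item[(A.1)] $k\ge m+p$;
\item[(A.2)] $\sup_z|z|^\alpha\pi_\be(z)<\infty$ for some $\alpha>0$;
\item[(A.3)] $\si^{-k}$, $\si^{\alpha-1}$ and $\si^{\alpha-n}$ have finite prior means.
\end{itemize}
Its proof also uses the linear independence of any $p$ of the non-outlying covariate vectors. Below, \emph{almost every design} means Lebesgue-almost every $(x_i)_{i\in\K}$ and every $(x_i)_{i\in\Lc}$. The first coordinate may be held at $1$ to allow an intercept.

\begin{thm}\label{thm:fixed}
Let $p\ge1$ be arbitrary, and fix the prior and the non-outlying responses.
\begin{itemize}
\item[(a)] If $\si^{-k}$ has a finite prior mean and $k>m$, the posterior is robust for almost every design.
\item[(b)] Suppose that $\si^2$ is inverse-gamma and that $\theta=\be/\si$ is independent of $\si$. If $(1+|\theta|)^{m-k-1}\ell(|\theta|)^{\ka m}$ has a finite prior mean, the posterior is robust for almost every design.
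\item[(c)] If $\si^{-k}$ has a finite prior mean and $k\ge m+p-1$, the posterior is robust for every design in which any $p$ of the $x_i$, $i\in\K$, are linearly independent.
\end{itemize}
In each case the density of $\Pi(\cdot\mid\D)$ with respect to $\Pi(\cdot\mid\D^*)$ also tends to $1$ pointwise.
\end{thm}

Part (a) replaces (A.1) by a simple majority, drops (A.2), and keeps only the first moment in (A.3). It covers dependent priors and priors with point masses. Part (c) shows that no exceptional designs are added in the range treated by HIS. Part (b) gives the exact count for the priors (\ref{gl}).

\begin{cor}\label{cor:count}
Consider the prior (\ref{gl}) with any $p\ge1$.
\begin{itemize}
\item[(i)] If $\tau$ is fixed, (A.2) holds and $m<k+\alpha$, the posterior is robust for almost every design.
\item[(ii)] If $\liminf_{z\to\infty}z^\alpha\pi_\be(z)>0$ and $m\ge k+\alpha$, the posterior is not robust for any design with $x_{i1}\ne0$ for all $i\in\Lc$, whatever the law of $\tau$.
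\item[(iii)] Under the horseshoe prior, for almost every design, the posterior is robust if and only if $m\le k+1$.
\end{itemize}
\end{cor}

\subsection{A finite-sample bound}

Now let $(x_i,y_i^\circ)$, $i=1,\dots,n$, be independent random pairs, which need not follow the model. An adversary sees them and reports responses $y_1,\dots,y_n$. Given $N\ge3$, call $i$ \emph{regular} if $y_i=y_i^\circ$ and $|y_i|\le N$.

\begin{thm}\label{thm:finite}
Let $\eta\in(0,1)$. Assume that, for some $N\ge3$ and some seminorm $\|\cdot\|$ on $\R^p$,
\begin{itemize}
\item[(B.1)] for all $i$ and $\be$, $E|x_i^t\be|^n\le(N\|\be\|)^n$ and, if $\|\be\|\ge N$,
\[
\Pr(|y_i^\circ-x_i^t\be|\le r\|\be\|)\le Nr\quad\text{for all }r>0;
\]
\item[(B.2)] $\Pi(\|\be\|\le N,\ N^{-1}\le\si\le N)\ge N^{-n}$ and $\int\si^{-2n}d\Pi\le N^{2n}$.
\end{itemize}
Then the following holds with probability at least $1-2N^{-n}$. For every reported vector with at least $(1+\eta)n/2$ regular indices, and every $\Lc\subset\{i:|y_i|>N\}$,
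\begin{equation}\label{bound}
\Delta\le C\sum_{i\in\Lc}\frac{\log N}{\log|y_i|},
\end{equation}
where $C$ depends only on $s$, $\ga$ and $\eta$.
\end{thm}

Assumption (B.1) says that a large coefficient vector, chosen in advance, is unlikely to fit an observation. Assumption (B.2) asks for only exponentially small prior mass on a large set. No gap is needed between the outliers and the other observations, since $\D^*$ may itself contain corrupted responses of any size. By Corollary~\ref{cor:count}, the fraction one half cannot be improved. Only $\log N$ enters (\ref{bound}), and $N$ can be polynomial in $n$ even when $p$ is exponentially large.

\begin{cor}\label{cor:hs}
Take the horseshoe prior, $n\ge2$ and $p\le n^n$. Let the pairs $(x_i,y_i^\circ)$ be i.i.d.\ with $Ex_{ij}^2\le A$ for all $j$. Suppose that either
\begin{itemize}
\item[(i)] $(x_i,y_i^\circ)$ is log-concave, possibly with a constant coordinate, and $E(y_i^\circ)^2\le n^A$; or
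\item[(ii)] $x_i$ is centered and log-concave, and $y_i^\circ=x_i^t\be_*+e_i$, where $E(x_i^t\be_*)^2\le n^A$ and $e_i$ is independent of $x_i$ with any distribution.
\end{itemize}
Then (B.1) and (B.2) hold with $N=n^{C}$, where $C$ depends only on $A$, $a_\si$ and $b_\si$. Hence (\ref{bound}) gives $\Delta\le C'm\log n/\log\om$, with $C'$ free of $n$ and $p$.
\end{cor}

\subsection{Size of outliers required for robustness}

When $m$ is large, (\ref{bound}) is small only if $\log\om$ is large compared with $m$. The next theorem shows that a requirement of this kind is real, and finds its exact form in sparse regression. Let $\Phi$ be the standard normal distribution function, and let
\[
\chi(z)=-zf'(z)/f(z),\qquad J=\int\{\chi(z)-1\}^2f(z)\,dz\in(0,\infty).
\]
Thus $J$ is the Fisher information for $\log\si$.

\begin{thm}\label{thm:exact}
Take the horseshoe prior, fix $A\ge1$, $\si_*>0$ and $\eta\in(0,1)$, and let $n\to\infty$. Assume that
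\begin{itemize}
\item[(C.1)] $y_i^\circ=x_i^t\be_*+\si_*\ep_i$, where the $x_i\sim N(0,\Sigma)$ and $\ep_i\sim f$ are all independent, and the eigenvalues of $\Sigma$ lie in $[1/A,A]$;
\item[(C.2)] $p\ge n$, $|\be_*|_\infty\le n^A$, and $\be_*$ has at most $d\ge1$ nonzero entries, where $d(\log p)^6=o(\sqrt n)$;
\item[(C.3)] $\K$ is non-random, $k\ge(1+\eta)n/2$, and $y_i=y_i^\circ$ for $i\in\K$.
\end{itemize}
Then there is a constant $C_0$ such that, uniformly over all outlying values with $\om\ge n^{C_0}$,
\begin{equation}\label{exact}
\Delta=2\Phi\Big(\frac{1+\ga}{2\sqrt{kJ}}\sum_{i\in\Lc}\frac1{\log|y_i|}\Big)-1+o_P(1).
\end{equation}
If in addition $t=O(\sqrt n)$, the total variation distance between the two marginal posteriors of $\be$ tends to zero in probability.
\end{thm}

For outliers of a common size $\om\ge n^{C_0}$, it follows that $\Delta\to0$ if and only if $m/(\sqrt n\log\om)\to0$, and that $\Delta\to1$ if this ratio diverges. The threshold does not involve $p$ or $d$. Outliers of a fixed polynomial size are discarded exactly when $m=o(\sqrt n\log n)$, whereas a fixed fraction of outliers requires $\log\om\gg\sqrt n$. The reason is that each outlier multiplies the posterior by approximately $\si^{\ka/\log|y_i|}$, and these small factors accumulate.

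\section{Discussions}\label{sec:disc}

For continuous designs, the number of predictors is no obstacle to posterior robustness. In the sparse regime, the first effect of distant outliers is a shift in the posterior of the scale.

Several questions remain. As in the theorem of HIS, the prior is proper and $s$ and $\ga$ are fixed. Theorem~\ref{thm:fixed}(a),(b) does not cover discrete designs, and some condition on the design is necessary (see the end of Section~\ref{sec:pf1}). Under the assumptions of Theorem~\ref{thm:exact}, the general bound (\ref{bound}) exceeds the argument of $\Phi$ in (\ref{exact}) by a factor of order $\sqrt n\log n$. We do not know the best bound under (B.1) and (B.2) alone. Finally, the proof of Theorem~\ref{thm:exact} uses the assumption that the uncorrupted errors follow the EH distribution.

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
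\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $w(z)=(1+|z|)\ell(z)^\ka$. We have $\ell(a+b),\ell(ab)\le\ell(a)\ell(b)$, and likewise for $w$. Put $g(z)=zf(z)$ for $z>0$ and $\chi_1(z)=z\chi'(z)$, with $\chi(0)=\chi_1(0)=0$.

Following Desgagn\'e (2015), we normalize the likelihood of an outlier by $f(y_i)$. Define
\[
R(y;\mu,\si)=\frac{f((y-\mu)/\si)}{\si f(y)},\qquad R_I=\prod_{i\in I}R(y_i;x_i^t\be,\si),\qquad Q_I=\prod_{i\in I}\frac1\si f\Big(\frac{y_i-x_i^t\be}\si\Big).
\]
Write $\Pi^*=\Pi(\cdot\mid\D^*)$ and $E^*$ for its expectation. The full posterior has density $R_\Lc/E^*R_\Lc$ with respect to $\Pi^*$, so
\begin{equation}\label{tv}
\Delta\le\tfrac12\{E^*|R_\Lc-1|+|E^*R_\Lc-1|\}\le E^*|R_\Lc-1| .
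\end{equation}

\section{Lemmas}

\begin{lem}\label{lem:f}
(a) $f$ is even and decreasing in $|z|$, and $c/w\le f\le C/w$.

(b) $\log f$, $\chi$ and $\chi_1$ are Lipschitz on $\R$, and $\chi$, $\chi_1$ and $z\chi_1'(z)$ are bounded.

(c) $\chi(z)-1\sim\ka/\log z$ as $z\to\infty$.

(d) If $\ep\sim f$, then $E\chi(\ep)=1$ and $E\chi_1(\ep)=J$.
\end{lem}

\begin{proof}
Let $f_1$ be the heavy component of $f$, let $G(u)=uH(u)$, and let $X\sim N(0,1)$. The substitution $u=z^2/x^2$ gives $zf_1(z)=E\,G(z^2/X^2)$ for $z>0$. Also
\[
\psi(u):=\frac{uG'(u)}{G(u)}=\frac1{1+u}-\frac{\ka u}{(1+u)\ell(u)} .
\]
With $D=z\,d/dz$, we get $D(zf_1)=2E(\psi G)(z^2/X^2)$. We have $G\le\ga\ell^{-\ka}$, $|\psi G|\le C\ell^{-\ka-1}$ and $\ell(z^2)\le\ell(z^2/X^2)\ell(X^2)$. Dominated convergence therefore gives
\[
zf_1(z)\sim\ga(2\log z)^{-\ka},\qquad D(zf_1)(z)\sim-2\ka\ga(2\log z)^{-\ka-1}.
\]
The normal component is negligible at infinity, $f$ is continuous and positive, and $1-\chi=D\log g$. This proves (a) and (c).

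The function $\psi$ is a polynomial in $u/(1+u)$ and $1/\ell(u)$, and hence so are its derivatives in $\log u$. All of these are bounded, so $|D^jf_1|\le Cf_1$ for $j\le3$. Next, $D^j\phi(z;0,u)=P_j(z/\sqrt u)\phi(z;0,u)$ for $j\ge1$, where the polynomial $P_j(x)$ is divisible by $x^2$. Since $H\le\ga$, the same substitution gives
\[
|D^jf_1(z)|\le2\ga z\int_0^\infty|P_j(x)|x^{-2}\phi(x;0,1)\,dx\le Cz .
\]
Thus $|D^jf|\le C\min(z,1)f$ for $j=1,2,3$. The functions $\chi$, $\chi_1$ and $D\chi_1$ are polynomials without constant term in the $D^jf/f$, so each is $O(\min(z,1))$. This proves (b). Part (d) follows by integrating by parts against the density $2g(e^v)$ of $\log|\ep|$, which vanishes at $\pm\infty$.
\end{proof}

Part (a) of the next lemma is a version of bounds in HIS and Hamura (2023).

\begin{lem}\label{lem:R}
Let $Z\ge(3+\si+|\mu|)(1+1/\si)$ and $R=R(y;\mu,\si)$.

(a) If $|y|\ge1$, then $R\le C\ell(\si)^\ka w(\mu/\si)$. If also $|\mu|\le|y|/2$, then $R\le C\ell(\si)^\ka$.

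(b) For every $y$, $\max(R,1/R)\le CZ(\log Z)^\ka$.

(c) If $|y|\ge Z^3$, then
\[
\log R=\log g(|y|/\si)-\log g(|y|)+O(Z/|y|),\qquad |\log R|\le C\log Z/\log|y| .
\]
\end{lem}

\begin{proof}
Put $z=(y-\mu)/\si$. By Lemma~\ref{lem:f}(a), $R$ is within constant factors of
\[
\frac{1+|y|}{\si+|y-\mu|}\Big\{\frac{\ell(y)}{\ell(z)}\Big\}^\ka .
\]
If $|y|\ge1$ and $|\mu|\le|y|/2$, the first factor is at most $4$ and $\ell(y)\le\ell(2\si)\ell(z)$. For general $\mu$, use $R\le Cw(\mu/\si)R(y;0,\si)$. This proves (a). For any $y$, the first factor and $(1+|y|)/(1+|z|)$ both lie in $[1/Z,Z]$, which proves (b).

For (c), write $R=\{g(|y-\mu|/\si)/g(|y|)\}\,|y|/|y-\mu|$. The first claim holds because $D\log g$ is bounded. Between $|y|$ and $|y|/\si$ all arguments are at least $|y|^{2/3}$, so $|D\log g|\le C/\log|y|$ there. Since $|\log\si|\le\log Z$ and $Z/|y|\le|y|^{-2/3}$, the second claim follows.
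\end{proof}

\begin{lem}\label{lem:avg}
If $\Pr(|V|\le r)\le ar$ for all $r>0$, then $E[\si^{-1}f(V/\si)]\le a/2$ for all $\si>0$.
\end{lem}

\begin{proof}
The expectation equals $\si^{-1}\int_0^\infty\Pr(|V|\le\si z)|f'(z)|\,dz\le a\int_0^\infty z|f'(z)|\,dz=a/2$.
\end{proof}

We use two known facts about a real log-concave variable $V$ with $\|V\|_{L^2}>0$. They are due to Borell (1974) and Carbery and Wright (2001), respectively. For an absolute constant $C$,
\begin{equation}\label{lc}
\|V\|_{L^q}\le Cq\|V\|_{L^2}\quad(q\ge1),\qquad\Pr(|V|\le r\|V\|_{L^2})\le Cr\quad(r>0).
\end{equation}
By Theorem 1 of Carvalho et al.\ (2010), the horseshoe density satisfies $c/(1+z^2)\le\pi_\be(z)\le C/z^2$. In particular, $\Pr(|\xi_j|>u)$ is within constant factors of $1/(1+u)$.

\begin{lem}\label{lem:cone}
Let $\be_*$ have at most $d$ nonzero entries, $1\le d\le p/2$, and put $h=\be-\be_*$. Under the horseshoe prior, for $d\le q\le p$,
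\[
\Pi\big(|h|_1>C\sqrt q\,(\log p)|h|\big)\le Ce^{-cq}.
\]
\end{lem}

\begin{proof}
Let $S$ be the support of $\be_*$, $\xi=(\xi_j)_{j\notin S}$ and $u=p/q$. The number of entries of $\xi$ with $|\xi_j|>u$ is binomial with mean of order $q$. The variables $|\xi_j|1(|\xi_j|\le u)/u$ lie in $[0,1]$, and their sum has mean at most $Cq\log p$. By Chernoff's bounds, outside an event of probability $Ce^{-cq}$, that number lies in $[cq,Cq]$ and that sum is at most $Cq\log p$. Then $|\xi|\ge cp/\sqrt q$, and
\[
|\xi|_1\le C\sqrt q\,|\xi|+Cp\log p\le C\sqrt q\,(\log p)|\xi| .
\]
This inequality is scale invariant, so it holds for $h_{S^c}=\si\tau\xi$. Finally, $|h_S|_1\le\sqrt d\,|h|$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:count}}\label{sec:pf1}

In this section constants may depend on everything except $(\be,\si)$ and the outlying responses.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
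By Lemma~\ref{lem:R}(c), $R_\Lc\to1$ pointwise. By (\ref{tv}), all the claims follow from $\int|R_\Lc-1|Q_\K\,d\Pi\to0$.

\emph{Parts (a) and (c).} Fix $b>0$. For large $\om$, Lemma~\ref{lem:R}(a) gives
\[
R_\Lc\le C\ell(\si)^{\ka m}\{1+w(|\be|/\si)^m1(|\be|\ge b)\}.
\]
We have $Q_\K\le C\si^{-k}$, and $\ell(\si)^{\ka m}\si^{-k}\le C(1+\si^{-k})$ is integrable. By dominated convergence, it suffices to find $b$ with
\begin{equation}\label{env}
\int_{|\be|\ge b}\ell(\si)^{\ka m}w(|\be|/\si)^mQ_\K\,d\Pi<\infty .
\end{equation}

For (a), draw the free entries of $(x_i)_{i\in\K}$ independently from $N(0,1)$, and let $E_X$ denote the expectation. Take $b=1+2\max_{i\in\K}|y_i|$. If $|\be|\ge b$, then $y_i-x_i^t\be$ is normal, possibly degenerate, with $L^2$ norm at least $|\be|/2$. By (\ref{lc}), Lemma~\ref{lem:avg} and the boundedness of $f$,
\[
E_XQ_\K\le C\min(\si^{-1},|\be|^{-1})^k\le C\si^{-k}(1+|\be|/\si)^{-k}.
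\]
Since $m<k$, the function $w(z)^m(1+|z|)^{-k}$ is bounded. By Tonelli's theorem, the integral in (\ref{env}) has finite expectation. It is therefore finite for almost every design.

For (c), we argue as in Lemma S4 of HIS. The $p$th smallest of the numbers $|x_i^te|$, $i\in\K$, is a positive continuous function of the unit vector $e$. Hence, for $|\be|\ge b$ with $b$ large, at least $k-p+1\ge m$ residuals exceed $c|\be|$ in absolute value. Then $Q_\K\le C\si^{-k}w(|\be|/\si)^{-m}$, and (\ref{env}) holds.

\emph{Part (b).} Let $B_j=\{|x_j^t\be|>|y_j|/2\}$ for $j\in\Lc$. Outside their union, $R_\Lc\le C\ell(\si)^{\ka m}$ and dominated convergence applies. Also $\Pi^*(B_j)\to0$. It remains to show that $\int_{B_j}R_\Lc Q_\K\,d\Pi\to0$.

On $B_j$ we have $\si|\theta|\ge c|y_j|\ge c\om$, so $\ell(y_j)\le C\ell(\si)\ell(|\theta|)$ and
\[
R(y_j;x_j^t\be,\si)\le C\ell(\si)^\ka\ell(|\theta|)^\ka\,\frac{|y_j|}\si f\Big(\frac{y_j}\si-x_j^t\theta\Big).
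\]
Each of the other outliers contributes at most $C\ell(\si)^\ka w(|\theta|)$. For $i\in\K$ we use $f(y_i/\si-x_i^t\theta)\le Cw(1/\si)f(x_i^t\theta)$. With $\pi_\si$ the prior density of $\si$, define
\[
\Psi(\theta)=(1+|\theta|)^{m-1}\ell(|\theta|)^{\ka m}\prod_{i\in\K}f(x_i^t\theta),\qquad
\rho(u)=\sup_{\si\ge u}\si^{1-k}\pi_\si(\si)\ell(\si)^{\ka m}w(1/\si)^k .
\]
For the inverse-gamma prior, $\rho$ is bounded and vanishes at infinity. Since $\int_0^\infty|y_j|\si^{-2}f(y_j/\si-x_j^t\theta)\,d\si\le1$, integrating over $\si$ first gives
\[
\int_{B_j}R_\Lc Q_\K\,d\Pi\le C\int\Psi(\theta)\rho(c\om/|\theta|)\,\Pi(d\theta).
\]
This tends to zero whenever $\Psi$ is integrable. By (\ref{lc}) and Lemma~\ref{lem:avg}, $E_Xf(x_i^t\theta)\le C/(1+|\theta|)$. The moment assumption thus gives $E_X\int\Psi\,d\Pi<\infty$, so $\Psi$ is integrable for almost every design.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
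(i) If $m\le k$, the function in Theorem~\ref{thm:fixed}(b) is bounded. Otherwise $0\le m-k-1<\alpha-1$, and (A.2) gives finite moments of $|\theta|$ of all positive orders below $\alpha-1$.

(ii) Take $y_i=x_{i1}u$ for $i\in\Lc$ and let $u\to\infty$. Restrict $(\si,\tau,\xi_2,\dots,\xi_p)$ to a compact subset of $(0,\infty)^2\times\R^{p-1}$ of positive probability, and require $|\be_1-u|\le1$. This event has prior probability at least $cu^{-\alpha}$. On it, the residuals of the outliers are bounded, so $R_\Lc\ge cw(u)^m$, while $Q_\K\ge cw(u)^{-k}$. Hence
\[
E^*R_\Lc\ge cu^{m-k-\alpha}\ell(u)^{\ka(m-k)}\to\infty .
\]
On each compact set $R_\Lc$ stays bounded, so its probability given $\D$ tends to zero. Thus $\Delta\to1$.

(iii) Under the horseshoe prior $|\theta|^{1/2}$ has a finite mean, so Theorem~\ref{thm:fixed}(b) applies when $m\le k+1$. The converse is (ii) with $\alpha=2$.
\end{proof}

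If $x_{i1}=0$ for all $i\in\K$, then $Q_\K\ge c$ in the proof of (ii), and two outliers already break the horseshoe posterior. So the exceptional set of designs cannot be omitted.

\section{Proofs of Theorem~\ref{thm:finite} and Corollary~\ref{cor:hs}}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Constants depend only on $(s,\ga,\eta)$. Since $N\ge3$, a factor $C^n$ can be absorbed into $N^{Cn}$.

\emph{Step 1: averaging over the data.} For a fixed set $\G\subset\{1,\dots,n\}$, let $Q_\G^\circ$ be $Q_\G$ computed from the $y_i^\circ$, and let
\[
Z_\G=\Big(3+\si+\max_{i\notin\G}|x_i^t\be|\Big)(1+1/\si),
\]
where an empty maximum is zero. For fixed $(\be,\si)$, the variables $Z_\G$ and $Q_\G^\circ$ are independent. Put $\rho=N+\si+\|\be\|$. By (B.1), the maximum has $L^n$ norm at most $n^{1/n}N\|\be\|\le2N\|\be\|$. Hence
\[
EZ_\G^{|\G|}\le\{2N\rho(1+1/\si)\}^{|\G|}.
\]
On the other hand,
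\[
E\Big[\frac1\si f\Big(\frac{y_i^\circ-x_i^t\be}\si\Big)\Big]\le\frac{CN(1+1/\si)}\rho .
\]
Indeed, if $\|\be\|\ge\max(N,\si)$, then (B.1) and Lemma~\ref{lem:avg} bound the left side by $N/(2\|\be\|)\le3N/(2\rho)$. Otherwise $\rho\le2(N+\si)$, and the bound $f(0)/\si$ suffices. In the product the powers of $\rho$ cancel, and (B.2) gives
\[
E\int Z_\G^{|\G|}Q_\G^\circ\,d\Pi\le(CN^2)^n\int(1+1/\si)^{2n}d\Pi\le N^{Cn}.
\]
Apply Markov's inequality to the sum over the $2^n$ sets. With probability at least $1-N^{-n}$,
\begin{equation}\label{num}
\int Z_\G^{|\G|}Q_\G^\circ\,d\Pi\le N^{Cn}\quad\text{for all }\G .
\end{equation}
Let $B_0$ be the set in (B.2) and $V=\prod_{i=1}^n(1+N+|x_i^t\be|)$. On $B_0$ we have $EV\le(1+N+N^2)^n\le N^{3n}$. So, with probability at least $1-N^{-n}$,
\begin{equation}\label{den}
\int V\,d\Pi(\cdot\mid B_0)\le N^{4n}.
\end{equation}
The rest of the proof is deterministic, given (\ref{num}) and (\ref{den}).

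\emph{Step 2: localization.} Let $\G$ now be the set of regular indices, $\Oc\supset\Lc$ its complement, and $Z=Z_\G$. Let $E_\G$ denote the posterior expectation given the regular observations. Since $f(z)\ge c(1+|z|)^{-2}$, we have $Q_\G\ge(cN^{-3})^nV^{-2}$ on $B_0$. Jensen's inequality, (\ref{den}) and (B.2) give $\int Q_\G\,d\Pi\ge N^{-Cn}$. With (\ref{num}), this yields
\begin{equation}\label{mom}
E_\G Z^{|\G|}\le N^{Cn}.
\end{equation}
Let $W=CZ(\log Z)^\ka\ge1$ be the bound in Lemma~\ref{lem:R}(b). For $I\subset\Oc$ we have $W^{-|I|}\le R_I\le W^{|I|}$. As $W\le CZ^2$ and $|I|\le|\G|$, Jensen's inequality and (\ref{mom}) give
\[
E_\G R_I\ge C^{-n}(E_\G Z^{|\G|})^{-2}\ge N^{-Cn}.
\]
Since $|\G|-|\Oc|\ge\eta n$ and $(\log Z)^{\ka+1}\le CZ^{\eta/2}$, we also have $W^{|\Oc|}\log Z\le C^nZ^{|\G|-\eta n/2}$. Therefore
\[
E_\G[W^{|\Oc|}\log Z;\,Z>M]\le N^{Cn}M^{-\eta n/2}.
\]
The posteriors given $\D^*$ and $\D$ are obtained from the posterior given $\G$ by reweighting with $R_{\Oc\setminus\Lc}$ and $R_\Oc$. Hence there is $C_1\ge1$ such that, for all $M\ge N^{C_1}$,
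\begin{equation}\label{loc}
E^*[W^m\log Z;\,Z>M]\le N^{-n},\qquad\Pi(Z>M\mid\D)\le N^{-n}.
\end{equation}

\emph{Step 3: conclusion.} Take $M=N^{C_1}$. We may assume $t\log M\le1/3$, since otherwise (\ref{bound}) is trivial. Then $\om\ge M^3$. On $\{Z\le M\}$, Lemma~\ref{lem:R}(c) gives $|\log R_\Lc|\le Ct\log M\le C$, so $|R_\Lc-1|\le Ct\log M$.

On $\{Z>M\}$ we claim that $|R_\Lc-1|\le CtW^m\log Z$. If $Z^3\le\om$, this follows from $|R_\Lc-1|\le\max(1,R_\Lc)|\log R_\Lc|$ and Lemma~\ref{lem:R}(c). If $Z^3>\om$, it follows from $|R_\Lc-1|\le W^m$ and $3t\log Z\ge1$. By (\ref{tv}) and (\ref{loc}), $\Delta\le Ct(\log M+N^{-n})\le Ct\log N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hs}]
Let $\|\be\|^2=E(x_i^t\be)^2$. The moment bound in (B.1) follows from (\ref{lc}) once $N\ge Cn$. Suppose $\|\be\|\ge N\ge2n^{A/2}$. In case (i), $y_i^\circ-x_i^t\be$ is log-concave with $L^2$ norm at least $\|\be\|/2$. In case (ii) the same holds conditionally on $e_i$, because $x_i$ is centered. So (\ref{lc}) gives the rest of (B.1).

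The event $\{\max_j|\xi_j|\le Cp,\ \tau\le p^{-2},\ 1\le\si\le2\}$ has prior probability at least $cp^{-2}\ge cn^{-2n}$. On it, $\|\be\|\le\sqrt A\,|\be|_1\le C$. Finally, $\int\si^{-2n}d\Pi\le\{(a_\si+n)/b_\si\}^n$. This proves (B.2).
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

We show that the outliers tilt the posterior of $\log\si$, and that this posterior is asymptotically normal given $\be$. Steps 2 and 3 follow the prior mass and testing scheme of Ghosal et al.\ (2000), with tail bounds strong enough to survive the tilt. Step 4 is a semiparametric Bernstein--von Mises argument; see de Jonge and van Zanten (2013) for the error scale in Gaussian regression.

Dividing the responses by $\si_*$ changes $b_\si$ and $A$, and multiplies $t$ by $1+o(1)$. None of this affects (\ref{exact}), so we take $\si_*=1$. Put $h=\be-\be_*$, $\la=\log\si$, $\|h\|^2=h^t\Sigma h$, and
\[
\Lambda(h,\la)=\sum_{i\in\K}\big\{\log f\big((\ep_i-x_i^th)e^{-\la}\big)-\la-\log f(\ep_i)\big\}.
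\]
Then $d\Pi^*\propto e^\Lambda d\Pi$. By (C.2) we can choose $r_n$ with
\begin{equation}\label{rn}
d(\log p)^6=o(nr_n^2),\qquad nr_n^2=o(\sqrt n).
\end{equation}
All statements below are for large $n$, and all remainders are uniform in the outlying values.

\emph{Step 1: the tilt.} By Corollary~\ref{cor:hs}, (B.1) and (B.2) hold with $N$ a power of $n$, which we take to be at least $n(1+\|\be_*\|)$. Then $\Pr(|y_i^\circ|>N)\to0$. With probability tending to one, at least $(1+\eta/2)n/2$ indices are therefore regular, $\max_{i,j}|x_{ij}|\le n$, and (\ref{loc}) holds for a fixed power $M\ge\max(N,n^{A+3})$ of $n$. Define $C_0$ by $n^{C_0}=M^3$. For $\om\ge M^3$, the function $Z$ does not depend on the outlying values.

On $\{Z\le M\}$ we have $|\la|\le\log M$. Since $mM/\om\to0$, Lemma~\ref{lem:R}(c) gives, uniformly on this set,
\[
\log R_\Lc=T(\la)+o(1),\qquad T(\la)=\sum_{i\in\Lc}\{\log g(|y_i|e^{-\la})-\log g(|y_i|)\}.
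\]
Here $T'(\la)=\sum_{i\in\Lc}\{\chi(|y_i|e^{-\la})-1\}$. By Lemma~\ref{lem:f}(c),
\begin{equation}\label{tilt}
\ka t/2\le T'(\la)\le2\ka t\quad(|\la|\le\log M),\qquad T'(\la)=\ka t\{1+o(1)\}\quad(|\la|\le1).
\end{equation}

\emph{Step 2: the normalizing constant.} Consider the event that $|\la|\le1/n$, $\tau\in[p^{-6},2p^{-6}]$, $|\xi_j|\le p^2$ off the support of $\be_*$, and $|h_j|\le p^{-3}$ on that support. By the bounds on the horseshoe density, its prior probability is at least $p^{-Cd}$. On it, $|h|_1\le Cp^{-2}$. If $\max|x_{ij}|\le n$, Lemma~\ref{lem:f}(b) then gives $|\Lambda|\le C(n|\la|+n^2|h|_1)\le C$. So, with probability tending to one,
\begin{equation}\label{ev}
\int e^\Lambda d\Pi\ge p^{-Cd}.
\end{equation}

\emph{Step 3: concentration.} Let $e_i=y_i-x_i^t\be_*$ and $F(z)=\Pr(|\ep_1|\le z)$. Let $\mathcal E$ be the event that
\[
\Big|\sum_{i\in\K}x_i\,{\rm sign}(e_i)\Big|_\infty\le2\sqrt{Ak\log p},\qquad\Big|\sum_{i\in\K}\{1(|e_i|\le1)-F(1)\}\Big|\le\sqrt{k\log p}.
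\]
Under the true law the first sum is $N(0,k\Sigma)$, and $\Pr(\mathcal E)\to1$. Let $P_{h,\la}$ be the law under which $e_i=x_i^th+e^\la\ep_i$, so that $E[1_{\mathcal E}e^{\Lambda(h,\la)}]=P_{h,\la}(\mathcal E)$. Put
\[
u=\|h\|e^{-\la},\qquad\delta=\min(1,u+|\la|),\qquad\mathcal C(r)=\{h:|h|_1\le c_1r\sqrt{n/\log p}\,|h|\}.
\]
We claim that, for a small constant $c_1$ and all $r\in[r_n,1]$,
\begin{equation}\label{test}
P_{h,\la}(\mathcal E)\le2e^{-cnr^2}\quad\text{if }\delta\ge r\text{ and }h\in\mathcal C(r).
\end{equation}
Under $P_{h,\la}$, the mean of $1(|e_i|\le1)$ differs from $F(e^{-\la})$ by at most $2f(0)u$. Moreover $|F(e^{-\la})-F(1)|\ge c\min(|\la|,1)$. So there is $c_2\in(0,1/2)$ such that, if $u\le c_2r$, this mean differs from $F(1)$ by at least $cr$. As $kr\gg\sqrt{k\log p}$, Hoeffding's inequality gives (\ref{test}) in this case.

If $u>c_2r$, let $\zeta_i=x_i^th/\|h\|\sim N(0,1)$. The variables $\zeta_i\,{\rm sign}(e_i)$ are uniformly sub-Gaussian, with mean $E[|\zeta_i|F(u|\zeta_i|)]\ge cr$. On $\mathcal E$ their sum is at most $2\sqrt{Ak\log p}\,|h|_1/\|h\|\le Cc_1kr$. For small $c_1$ this is less than half of its mean, and (\ref{test}) follows again.

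Combine (\ref{test}) with Lemma~\ref{lem:cone} for $q=cnr^2/(\log p)^3\in[d,p]$. For $r\in[r_n,1]$,
\begin{equation}\label{shell}
E\Big[1_{\mathcal E}\int_{S(r)}e^\Lambda d\Pi\Big]\le C\exp\{-cnr^2/(\log p)^3\},\qquad S(r)=\{\delta\ge r\}\cup\{h\notin\mathcal C(r)\}.
\end{equation}
Let $\mathcal H=\{h\in\mathcal C(r_n):\|h\|\le2r_n\}$ and $B=\mathcal H\times[-r_n,r_n]$. The set $B^c\cap\{Z\le M\}$ is covered by $S(1)\cap\{|\la|\le\log M\}$ and the sets $S(r)\cap\{|\la|\le2r\}$ with $r=2^jr_n\le1$, $j\ge0$. Fix $a_1\ge0$. By (\ref{rn}), $\sqrt n\,r_n\gg(\log p)^3$ and $\sqrt n\gg(\log p)^3\log M$. So on each of these sets the factor $e^{a_1\sqrt n|\la|}$ is absorbed by the exponential in (\ref{shell}). The sum of the resulting bounds is at most $C\exp\{-cnr_n^2/(\log p)^3\}$, which is of smaller order than the right side of (\ref{ev}). Markov's inequality gives
\begin{equation}\label{ui}
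E^*[e^{a_1\sqrt n|\la|};\,B^c,\ Z\le M]=o_P(1)\quad\text{for every fixed }a_1\ge0 .
\end{equation}
On $\mathcal H$ we have $|h|_1\le Cr_n^2\sqrt{n/\log p}=o(1)$. In particular, $B\subset\{Z\le M\}$ when $\max|x_{ij}|\le n$.

\emph{Step 4: expansion on $B$.} Let $\varphi$ be $\chi$ or $\chi_1$, and put $Y_i(h)=\varphi(\ep_i-x_i^th)-\varphi(\ep_i)$. This is a Lipschitz function of $x_i^th$ that vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
\[
E\sup_{h\in\mathcal H}\Big|\sum_{i\in\K}\{Y_i(h)-EY_i(h)\}\Big|\le C\sup_{h\in\mathcal H}|h|_1\;E\Big|\sum_{i\in\K}x_i\Big|_\infty\le Cnr_n^2=o(\sqrt n).
\]
For $\varphi=\chi_1$ we have $|EY_i(h)|\le Cr_n$. For $\varphi=\chi$, the function $\mu\mapsto E\chi(\ep_1-\mu)$ is even and has the Lipschitz derivative $\int\chi(z-\mu)f'(z)\,dz$. Hence $|EY_i(h)|\le C\|h\|^2\le Cr_n^2$. Let
\[
U=(kJ)^{-1/2}\sum_{i\in\K}\{\chi(\ep_i)-1\}=O_P(1).
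\]
By Lemma~\ref{lem:f}(b),(d), uniformly on $B$,
\begin{align*}
\partial_\la\Lambda(h,0)&=\sum_{i\in\K}\{\chi(\ep_i-x_i^th)-1\}=\sqrt{kJ}\{U+o_P(1)\},\\
\partial_\la^2\Lambda(h,\la)&=-\sum_{i\in\K}\chi_1\big((\ep_i-x_i^th)e^{-\la}\big)=-kJ\{1+o_P(1)\}.
\end{align*}
With $z=\si\tau$, the prior density of $(\be,\la)$ is
\[
\pi(\be,\la)=\pi_\la(\la)\int_0^\infty\frac2\pi\,\frac{e^\la}{e^{2\la}+z^2}\prod_{j=1}^p\frac1z\pi_\be\Big(\frac{\be_j}z\Big)dz ,
\]
where $\pi_\la$ is the smooth, positive prior density of $\la$. The logarithm of $e^\la/(e^{2\la}+z^2)$ is $1$-Lipschitz in $\la$. Thus $\pi(\be,\la)=\pi(\be,0)\{1+O(r_n)\}$ on $B$, uniformly in $p$.

Put $v=\sqrt{kJ}\,\la$, and let $\nu$ be the probability measure on $\mathcal H$ with density proportional to $\pi(\be_*+h,0)e^{\Lambda(h,0)}$. We have shown that, uniformly on $B$,
\begin{equation}\label{lan}
\Pi^*(dh,dv)\propto\exp\{Uv-v^2/2+o_P(1)(1+v^2)\}\,\nu(dh)\,dv .
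\end{equation}
By (\ref{loc}) and (\ref{ui}), $\Pi^*(B)\to1$ in probability. The range $|v|\le\sqrt{kJ}\,r_n$ expands to $\R$. By dominated convergence, $\Pi^*$ is within $o_P(1)$ of $\nu\otimes N(U,1)$ in total variation.

\emph{Step 5: conclusion.} Let $a=\ka t/\sqrt{kJ}$ and fix $a_0>0$. Suppose first that $a\le a_0$. By (\ref{tilt}), $\log R_\Lc=av+o(1)(1+|v|)$ on $B$. So (\ref{lan}) gives $E^*[R_\Lc;B]=e^{aU+a^2/2}+o_P(1)$, which is bounded away from zero in probability. By (\ref{tilt}) and (\ref{ui}), $E^*[R_\Lc;B^c,Z\le M]=o_P(1)$. With (\ref{loc}), this gives $\Pi(B\mid\D)\to1$ in probability. Multiplying (\ref{lan}) by $R_\Lc$, we see that $\Pi(\cdot\mid\D)$ is within $o_P(1)$ of $\nu\otimes N(U+a,1)$. Hence $\Delta=2\Phi(a/2)-1+o_P(1)$ uniformly over $a\le a_0$. Both marginal posteriors of $h$ are within $o_P(1)$ of $\nu$, which proves the last claim of the theorem.

Suppose next that $a>a_0$, and fix $b>0$. By (\ref{tilt}), within $\{Z\le M\}$, increasing $v$ by at least $1$ increases $\log R_\Lc$ by at least $a_0/2-o(1)$, whatever the values of $h$. Therefore
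\[
\Pi(v\le U+b\mid\D)\le N^{-n}+\frac{\{1+o(1)\}e^{-a_0/2}}{\Pi^*(v>U+b+1,\ Z\le M)}=\frac{e^{-a_0/2}}{1-\Phi(b+1)}+o_P(1),
\]
while $\Pi^*(v\le U+b)=\Phi(b)+o_P(1)$. Choose $b$ large and then $a_0$ large. Then $\Delta$ and $2\Phi(a/2)-1$ are both as close to $1$ as we wish, up to $o_P(1)$ and uniformly over $a>a_0$. Together with the first case, this proves (\ref{exact}). \qed

\section*{References}
\begin{itemize}
\item[{[1]}] Borell, C. (1974). Convex measures on locally convex spaces. \textit{Arkiv f\"or Matematik}, \textbf{12}, 239--252.
\item[{[2]}] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \textit{Mathematical Research Letters}, \textbf{8}, 233--248.
\item[{[3]}] Carvalho, C.M., Polson, N.G. and Scott, J.G. (2010). The horseshoe estimator for sparse signals. \textit{Biometrika}, \textbf{97}, 465--480.
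\item[{[4]}] de Jonge, R. and van Zanten, H. (2013). Semiparametric Bernstein--von Mises for the error standard deviation. \textit{Electronic Journal of Statistics}, \textbf{7}, 217--243.
\item[{[5]}] Desgagn\'e, A. (2015). Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \textit{Annals of Statistics}, \textbf{43}, 1568--1595.
\item[{[6]}] Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.
\item[{[7]}] Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. \textit{Bayesian Analysis}, \textbf{15}, 389--414.
\item[{[8]}] Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000). Convergence rates of posterior distributions. \textit{Annals of Statistics}, \textbf{28}, 500--531.
\item[{[9]}] Hamura, Y. (2023). A simple proof of posterior robustness. arXiv:2301.06099.
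\item[{[10]}] Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. \textit{Computational Statistics and Data Analysis}, \textbf{173}, 107517. Statements are quoted from arXiv:2005.02800.
\item[{[11]}] Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.
\item[{[12]}] Han, D., Kobayashi, G. and Sugasawa, S. (2026). Robust Bayesian quantile regression: targeted and calibrated posterior inference. arXiv:2608.25186.
\item[{[13]}] Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.
\item[{[14]}] O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{41}, 358--367.
\end{itemize}

\end{document}
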